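\documentclass[11pt]{article}
\usepackage{times,amssymb,amsmath}
\newtheorem{theo}{Theorem}[section]
\newtheorem{lm}[theo]{Lemma}
\newcommand{\F}{{\mathbb F}}
\newcommand{\Ex}{{\mathbb E}}
\newcommand{\qed}{\hfill\mbox{\rule{1.6mm}{3.3mm}}\medskip}

\begin{document}
\title{\bf A sharp bound for the weight enumerator of weakly self--dual codes when $-1$ is not a square}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
On the interval $[0,1]$, the weight enumerator of a binary self--dual code is largest for a direct sum of codes of length two. Over $\F_q$ with $q\equiv3\pmod4$ there is no self--dual code of length two, and we determine what takes its place. Over these fields, a weakly self--dual code of dimension $k$ has weight enumerator at most $(1+4(q-1)y^3+(q-1)(q-3)y^4)^{k/2}$ for $0\le y\le1$, with equality for direct sums of $[4,2,3]$ codes. The reason is structural: the coordinates of every self--dual code over such a field can be divided into four blocks, any two of which form an information set. For self--dual codes over an arbitrary finite field, we find the exact obstruction to such a division, as a formula of Tutte--Berge type, and a corresponding bound.
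\end{abstract}

\section{Background}

Let $C$ be a linear $[n,k]$ code over $\F_q$ with weight distribution $(A_0,\ldots,A_n)$, and put $W_C(y)=\sum_wA_wy^w$. The code is {\em weakly self--dual} if $C\subseteq C^\perp$ for the standard inner product. For binary codes of this kind, Roychowdhury and Vatan \cite{RV} proved that
\begin{equation}
 W_C(y)\le(1+y^2)^{n/2},\qquad 0\le y\le1, \label{rv}
\end{equation}
and deduced that $A_w\le2^{\frac n2H_2(w/n)}$ for $0<w<n/2$. Here $H_2$ is the binary entropy function.

There is a version of (\ref{rv}) for every $q$. It is classical that a weakly self--dual code has two disjoint information sets (see, e.g., \cite{Du} for the self--dual case). The Cauchy--Schwarz inequality then gives
\begin{equation}
 W_C(y)\le W_2(y)^k\quad(0\le y\le1),\qquad W_2(y)=1+(q-1)y^2. \label{cs}
\end{equation}
If $-1$ is a square in $\F_q$, this is attained by direct sums of the code spanned by $(1,\sqrt{-1})$. If $q\equiv3\pmod4$, that code does not exist. This leaves open which codes are extremal over such fields, starting with $\F_3$.

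Two other lines of work are related. Samorodnitsky's inequality \cite{Sa} gives, for every binary linear code and $0\le y\le1$,
\begin{equation}
 \log_2W_C(y)\le\Ex\dim\{c\in C:\ \mathrm{supp}(c)\subseteq U\}, \label{sam}
\end{equation}
where $U$ contains each coordinate independently with probability $\log_2(1+y)$. Regev and Stephens-Davidowitz \cite{RSD} asked whether ${\mathbb Z}^n$ has the largest Gaussian mass among integral lattices. Kominers \cite{Ko} confirmed this for lattices built from binary self--dual codes, where it amounts to (\ref{rv}). Further inequalities of this kind are in \cite{SDS}.

Here we show that {\it for $q\equiv3\pmod4$ the extremal codes are the direct sums of $[4,2,3]$ codes}. For such $q$, every weakly self--dual code of dimension $k$ satisfies
\begin{equation}
 W_C(y)\le W_4(y)^{k/2}\quad(0\le y\le1),\qquad W_4(y)=1+4(q-1)y^3+(q-1)(q-3)y^4. \label{main}
\end{equation}
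This is Theorem \ref{tmain}, which also settles the case of equality. The proof has two parts. First, for these $q$, {\it the coordinates of every self--dual code can be divided into four blocks, any two of which form an information set} (Theorem \ref{four}). Thus every such code is a $[4,2,3]$ MDS array code. Equivalently, the state $|C\rangle$ used in \cite{RV} can be shared among four parties so that any two are maximally entangled with the other two. Second, we compare any linear code whose coordinates are divided into $N$ blocks with MDS codes of length $N$ (Lemma \ref{block}). This is a version of (\ref{sam}) for finitely many blocks.

Over other finite fields the four blocks need not exist. Their failure is measured by an integer $\delta(C)\ge0$, for which Theorem \ref{tb} gives an exact formula. For every $q$ and every self--dual code of dimension $k$, Theorem \ref{tall} gives
\begin{equation}
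 W_C(y)\le W_2(y)^{\delta(C)}\,W_4(y)^{(k-\delta(C))/2},\qquad0\le y\le1. \label{all}
\end{equation}

To compare the bounds, note that $W_2^2-W_4=2(q-1)y^2(1-y)^2$. So for fixed $0<y<1$, the bound (\ref{main}) improves (\ref{cs}) by a factor exponential in $k$. Also, (\ref{all}) improves (\ref{rv}) and (\ref{cs}) for every self--dual code that is not a direct sum of codes of length two. For ternary weakly self--dual codes we obtain
\begin{equation}
 A_w\le2^{\,w+\frac n4H_2(\frac{4w}{3n})},\qquad0<w\le\tfrac23n. \label{tern}
\end{equation}
At $w=n/4$ the exponent is about $0.480n$, while (\ref{cs}) gives about $0.531n$. If $4\mid n$ and $3\mid w$, a direct sum of tetracodes has $A_w=2^w\binom{n/4}{w/3}$, which is within a factor $O(\sqrt n)$ of (\ref{tern}). The restriction $y\le1$ is necessary, since the extended ternary Golay code has enumerator $W_4^3-24y^3(1-y^3)^3$.

\section{Alternating forms on codes}

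Finding the four blocks is a linear matroid parity problem. Following Lov\'asz \cite{Lo}, we express it through a generic alternating form. Our study of the radical of this form is modelled on Gallai's lemma and on the min--max theorems for matchings and matroid parity \cite{LP,GI}. The additional ingredient is an action of $GL_4$, which forces the obstructions to be codes themselves.

A code {\em on} a set $P$ is a subspace of $\F_q^P$, extended by zeros when convenient. We write $C^X$ for the subcode of words vanishing on $X$, and we put $\rho(E,D)=\dim E/(E\cap D)$. We use the following standard facts (see \cite{Pl,RS}).
\begin{itemize}
\item In a self--dual code, the complement of an information set is an information set.
\item A weakly self--dual code of length $n$ lies in a self--dual code of length $n$ if $4\mid n$, and also if $n$ is even and $q\not\equiv3\pmod4$.
\item If $q\equiv3\pmod4$, every self--dual code has even dimension.
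\end{itemize}

Let $\Omega$ be the algebraic closure of $\F_q$, and let $\bar C$ be the $\Omega$--span of $C$. Let $e_0,\ldots,e_3$ be the standard basis of $\Omega^4$, and let $\Lambda=\bigwedge^2\Omega^4$. We regard $C\otimes\Lambda$ as the space of those $\omega=(\omega_1,\ldots,\omega_n)\in\Lambda^n$ whose six coordinate vectors lie in $\bar C$. For $\sigma\in(\Omega^4)^n$ put
\[ K_C(\sigma)=\{\omega\in C\otimes\Lambda:\ \sigma_i\wedge\omega_i=0\mbox{ for all }i\},\qquad
 \delta(C)=\min_\sigma\dim K_C(\sigma). \]
We call $\delta(C)$ the {\em deficiency} of $C$. If $\sigma_i\ne0$, the condition on $\omega_i$ means that $\omega_i\in\sigma_i\wedge\Omega^4$.

Call $\sigma$ {\em generic} if all $\sigma_i\neq0$ and $\dim K_D(\sigma)=\delta(D)$ for each of the finitely many codes $D\subseteq\F_q^n$. The generic points form a nonempty Zariski open set. This set is stable under $GL_4(\Omega)$, under the Frobenius map $x\mapsto x^q$, and under rescaling of the $\sigma_i$. Evaluating at a generic point shows that $\delta$ is additive over direct sums on disjoint sets, and that
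\begin{equation}
 \delta(E)\le\delta(D)+6\rho(E,D). \label{lip}
\end{equation}
In particular, passing to a subcode does not increase $\delta$.

\begin{lm}\label{zero}
If the coordinates of a code $C$ are divided into sets $R_0,\ldots,R_3$, and no nonzero word is supported on the union of two of them, then $\delta(C)=0$.
\end{lm}

{\bf Proof.} Put $\sigma_i=e_a$ for $i\in R_a$. For $\omega\in K_C(\sigma)$, the coefficient vector of $e_a\wedge e_b$ is supported on $R_a\cup R_b$, so it is zero. \qed

Now let $C$ be self--dual. By applying an element of $GL_4(\Omega)$ and rescaling, we can bring any generic point to the form $\sigma_i=e_0+p_i$, with $p_i\in\Omega^3=\langle e_1,e_2,e_3\rangle$. The solutions of $\sigma_i\wedge\omega_i=0$ are then $\omega_i=e_0\wedge d_i+p_i\wedge d_i$, with $d_i\in\Omega^3$. Such an $\omega$ lies in $C\otimes\Lambda$ exactly when $d\in\bar C^3$ and the three coordinate vectors of $(p_i\wedge d_i)_i$ lie in $\bar C=\bar C^\perp$. Thus $K_C(\sigma)$ is identified with the radical of the alternating form
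\[ B_p(d,d')=\sum_{i=1}^n\det(p_i,d_i,d'_i),\qquad d,d'\in\bar C^3. \]
This identification holds for every $p$, generic or not.

\begin{lm}\label{line}
Let $C$ be self--dual. Then $\delta(C)\equiv\dim C\pmod2$. For generic $\sigma$ and each $i$, the space $\{\omega_i:\omega\in K_C(\sigma)\}$ has dimension at most one.
\end{lm}

{\bf Proof.} The first claim holds because an alternating form has even rank. Suppose that $d,d'$ lie in the radical of $B_p$ and that $d_i,d'_i$ are independent. Complete them to a basis $z,d_i,d'_i$ of $\Omega^3$, and obtain $p'$ from $p$ by adding $z$ to $p_i$. Then
\[ B_{p'}(f,f')=B_p(f,f')+\det(z,f_i,f'_i). \]
If $f$ lies in the radical of $B_{p'}$, then taking $f'=d$ and $f'=d'$ shows that $f_i$ is a multiple of $z$. Hence $f$ lies in the radical of $B_p$. But $B_{p'}(d,d')\ne0$. So $B_{p'}$ has a strictly smaller radical than $B_p$, contrary to the definition of $\delta(C)$. \qed

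\begin{lm}\label{part}
Let $C$ be self--dual of dimension $k$, and let $s=(k-\delta(C))/2$. The coordinates can be divided into sets $R_0,R_1$ of size $k-s$ and $R_2,R_3$ of size $s$ such that $R_a\cup R_b$ is an information set for $a\in\{0,1\}$, $b\in\{2,3\}$, and $R_2\cup R_3$ is contained in an information set.
\end{lm}

{\bf Proof.} Take a generic point $\sigma_i=e_0+p_i$. By Lemma \ref{line}, as $d$ ranges over the radical, each $d_i$ stays on a line in $\Omega^3$. After applying an element of $GL_3(\Omega)$, none of these lines lies in $\langle e_2,e_3\rangle$. Then the radical projects injectively to the first summand of $\bar C^3$. Let $C'$ be a complement of its image in $\bar C$. The space $Y=C'\oplus\bar C\oplus\bar C$ is a complement of the radical, so $B_p$ is nondegenerate on $Y$.

Let $x_{ia}$ be the linear form giving the $a$th entry of $d_i$. Then
\[ B_p=\sum_i\left(p_{i1}\,x_{i2}\wedge x_{i3}+p_{i2}\,x_{i3}\wedge x_{i1}+p_{i3}\,x_{i1}\wedge x_{i2}\right). \]
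The Pfaffian of $B_p$ on $Y$ is a sum over the sets of $\frac12\dim Y$ of these $3n$ terms. Each set contributes the product of its coefficients times the determinant of its linear forms. So for some set, these forms are a basis of $Y^*$. This set has at most one term for each $i$, since two such terms share a form.

For $a=1,2,3$, let $R_a$ consist of those $i$ for which the term with coefficient $p_{ia}$ is used. Looking at the three summands of $Y$, we see that $R_2\cup R_3$ is an information set of $C'$, and that $R_1\cup R_3$ and $R_1\cup R_2$ are information sets of $C$. Since $\dim C'=2s$, the sizes are as stated. Let $R_0$ be the remaining coordinates and take complements. \qed

It remains to compute $\delta(C)$. We first break the radical into pieces.

\begin{lm}\label{struct}
Let $C$ be self--dual. There are disjoint sets of coordinates $P_1,\ldots,P_h$ and weakly self--dual codes $E_a$ on $P_a$, over $\F_q$, with the following properties.
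\begin{enumerate}
\item[(i)] $\delta(E_a)\ge1$ and $\delta(C^{P_a})=\delta(C)-1$ for each $a$.
\item[(ii)] For every subcode $D\subseteq C$ there is a set $J$ of indices such that $P_a$ lies in the support of $D$ for each $a\in J$, and
\[ \delta(D)=|J|-6\rho(E,D),\qquad\mbox{where }E=\bigoplus_{a\in J}E_a. \]
\end{enumerate}
\end{lm}

{\bf Proof.} All points $\sigma$ below are generic. We use the following observation.

$(*)$ {\em Two generic points that agree outside a set $X$ are joined by a sequence of generic points, in which each step changes one $\sigma_j$ with $j\in X$.}

To see this, replace the entries of both points on $X$, one at a time, by those of some $\tau\in(\Omega^4)^X$. Each intermediate point is generic for $\tau$ in a nonempty open set, and finitely many such sets have a common point.

By Lemma \ref{line}, the equation $\omega_i=0$ either holds on all of $K_C(\sigma)$ or defines a hyperplane in it. Divide the coordinates of the second kind into classes $P_1,\ldots,P_h$, according to the hyperplane they define. The classes are determined by the numbers $\delta(C^X)$ with $|X|\le2$, so they do not depend on $\sigma$. Clearly $\delta(C^{P_a})=\delta(C)-1$. The restriction of $K_C(\sigma)$ to $P_a$ is a line $L_a(\sigma)$, whose nonzero elements vanish nowhere on $P_a$. We have $K_C(\sigma)\subseteq\bigoplus_aL_a(\sigma)$.

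If $j\notin P_a$, some $\omega\in K_C(\sigma)$ vanishes at $j$ but not on $P_a$. This $\omega$ stays in $K_C(\sigma)$ when $\sigma_j$ is changed. By $(*)$, the line $L_a(\sigma)$ therefore depends only on the $\sigma_i$ with $i\in P_a$.

Consider the sum of the lines $L_a(\sigma)$ over all $\sigma$. It is stable under $\bigwedge^2g$ for $g\in GL_4(\Omega)$, and hence, by density, for every $4\times4$ matrix $g$. The maps $\bigwedge^2g$ include all matrix units of $\Lambda$: send two of the $e_b$ to two prescribed basis vectors and the other two to zero. So the sum is the tensor product of a subspace of $\Omega^{P_a}$ with $\Lambda$. It is also stable under the Frobenius map, so it equals $E_a\otimes\Lambda$ for a code $E_a$ over $\F_q$. Since $L_a(\sigma)\subseteq K_{E_a}(\sigma)$, we have $\delta(E_a)\ge1$.

To see that $E_a$ is weakly self--dual, take two points $\sigma,\sigma'$. We can replace the entries of both outside $P_a$ by common values so that both stay generic. This does not change $L_a(\sigma)$ or $L_a(\sigma')$. Let $\omega\in K_C(\sigma)$ and $\omega'\in K_C(\sigma')$. Then $\sum_i\omega_i\wedge\omega'_i=0$, because $C\subseteq C^\perp$. The terms with $i\notin P_a$ vanish, since both factors lie in $\sigma_i\wedge\Omega^4$. So the form $\sum_{i\in P_a}\omega_i\wedge\omega'_i$ vanishes on $E_a\otimes\Lambda$. Evaluating it at $c\otimes(e_0\wedge e_1)$ and $c'\otimes(e_2\wedge e_3)$ gives $c\cdot c'=0$ for all $c,c'\in E_a$.

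For (ii), let $J$ be the set of those $a$ for which $K_D(\sigma)$ does not vanish on $P_a$. This condition says that $\delta(D^{P_a})<\delta(D)$, so it does not depend on $\sigma$. It implies that $P_a$ lies in the support of $D$. The natural map
\[ \bigoplus_{a\in J}L_a(\sigma)\longrightarrow\bigl(E/(E\cap D)\bigr)\otimes\Lambda \]
has kernel $K_D(\sigma)$. For each $a\in J$ the kernel has an element with nonzero $a$th component, so the image is already spanned by the images of the lines $L_b(\sigma)$ with $b\in J\setminus\{a\}$. Hence the image does not change when one $\sigma_j$ is changed, and by $(*)$ it does not depend on $\sigma$. It therefore contains the images of the lines $L_a(\sigma)$, $a\in J$, for all $\sigma$ at once. So the map is onto, and (ii) follows by counting dimensions. \qed

The next lemma allows us to use parity for codes that are not self--dual. Only the first paragraph of its proof is needed when $q\equiv3\pmod4$.

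\begin{lm}\label{ext}
Let $D$ be a weakly self--dual code on $P$ that is not self--dual. There is a self--dual code $C\supseteq D$ of even dimension, on a set containing $P$, with $\delta(C^P)=0$.
\end{lm}

{\bf Proof.} Suppose that $q\equiv3\pmod4$, or that $|P|\equiv0,3\pmod4$. Add at most three coordinates to make the length divisible by $4$, and take any self--dual $C\supseteq D$. Then $C^P$ has length at most three and no words of weight one or two. Lemma \ref{zero} applies, with blocks of size at most one.

In the other cases $-1$ is a square. We need a self--dual code $G$ of length $8$ with $\delta(G)=0$. For odd $q$, choose a $2\times2$ matrix $A$ with $AA^{\rm tr}=-\frac12I$, which is possible because every element of $\F_q$ is a sum of two squares. Put
\[ G=\{(u,\,v,\,(u+v)A,\,(u-v)A):\ u,v\in\F_q^2\}. \]
For even $q$, let $G$ be spanned by the binary extended Hamming code, whose words of weight four are the affine planes of $\F_2^3$. No two of the pairs $\{000,100\}$, $\{010,011\}$, $\{001,110\}$, $\{101,111\}$ form a plane. In both cases Lemma \ref{zero} gives $\delta(G)=0$.

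If $|P|\equiv1\pmod4$, shorten $G$ to a $[7,3]$ code $G_0$, and take a self--dual $C\supseteq D\oplus G_0$. Then $C^P$ is weakly self--dual of length $7$ and contains $G_0$. So $C^P=G_0$, and $\delta(C^P)\le\delta(G)=0$.

If $|P|\equiv2\pmod4$, take a self--dual code $C_1\supseteq D$ on $P$, a vector $u\in D^\perp\setminus C_1$, and a self--dual code $C_2$ of length two. Choose $z\in\F_q^8$ so that $v=(u;1,0;z)$ satisfies $v\cdot v=0$. The code
\[ C=\bigl((C_1\oplus C_2\oplus G)\cap v^\perp\bigr)+\F_qv \]
is self--dual of length $|P|+10$ and contains $D$. Since $u\notin C_1$, we have $C^P=(C_2\oplus G)\cap v^\perp$, which meets $C_2$ only in zero. Deleting the two coordinates of $C_2$ therefore embeds $K_{C^P}(\sigma)$ in $K_G(\sigma)$. \qed

\begin{theo}\label{tb}
For every weakly self--dual code $D$ on a set $P$, over any finite field,
\begin{equation}
 \delta(D)=\max\bigl(h-6\rho(F_1\oplus\cdots\oplus F_h,\,D)\bigr). \label{tbf}
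\end{equation}
The maximum is over all $h\ge0$ and all self--dual codes $F_1,\ldots,F_h$ of odd dimension on disjoint subsets of $P$.
\end{theo}

{\bf Proof.} Lemma \ref{line} gives $\delta(F_a)\ge1$, so $\delta(D)$ is at least the maximum by (\ref{lip}). We prove the reverse inequality by induction on $|P|$. If $\delta(D)=0$, take $h=0$. If $D$ is self--dual and $\delta(D)=1$, then $\dim D$ is odd, and we take $h=1$ and $F_1=D$.

In the remaining cases there is a self--dual $C\supseteq D$ with $\delta(C)\ge2$ and $\delta(C^P)=0$. Indeed, if $D$ is self--dual, take $C=D$. Otherwise take $C$ from Lemma \ref{ext}, and note that $\delta(C)$ is even and at least $\delta(D)\ge1$.

Apply Lemma \ref{struct} to $C$ and $D$. Since $\delta(C^{P_a})\ge1$, no $P_a$ equals $P$. So each $P_a$ with $a\in J$ is a proper subset of $P$. By induction there is a direct sum $F^{(a)}$ of $h_a$ self--dual codes of odd dimension, on disjoint subsets of $P_a$, with $h_a-6\rho(F^{(a)},E_a)\ge1$. For $F=\bigoplus_{a\in J}F^{(a)}$ we have
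\[ \rho(F,D)\le\rho(F,E)+\rho(E,D)=\sum_{a\in J}\rho(F^{(a)},E_a)+\rho(E,D). \]
Hence $\sum_{a\in J}h_a-6\rho(F,D)\ge|J|-6\rho(E,D)=\delta(D)$. \qed

\begin{theo}\label{four}
The coordinates of a self--dual code over $\F_q$ can be divided into four blocks, any two of which form an information set, if and only if the maximum in (\ref{tbf}) is zero for that code. If $q\equiv3\pmod4$, this holds for every self--dual code.
\end{theo}

{\bf Proof.} By Lemmas \ref{zero} and \ref{part}, the blocks exist exactly when the deficiency is zero. Now use Theorem \ref{tb}. If $q\equiv3\pmod4$, no self--dual code has odd dimension, so only $h=0$ occurs in (\ref{tbf}). \qed

\section{Bounds for weights}

Fix $0<y<1$. The inequalities below extend to $y=0$ and $y=1$ by continuity. For integers $N\ge0$ and $j$, put
\[ M_{N,j}=\sum_{b=0}^N\binom Nby^b(1-y)^{N-b}q^{\max(0,\,b+j-N)},\qquad
 \gamma_{N,j}=\log\frac{M_{N,j+1}M_{N,j-1}}{M_{N,j}^2}. \]
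For $0\le j\le N$, the number $M_{N,j}$ is the weight enumerator of an $[N,j]$ MDS code, when one exists. In particular $M_{4,2}=W_4(y)$. We have $M_{N,j}=1$ for $j\le0$, and $M_{N,j+1}=qM_{N,j}$ for $j\ge N$. Also
\begin{equation}
 M_{N+1,j+1}=yM_{N,j+1}+(1-y)M_{N,j}. \label{rec}
\end{equation}
Each term of $M_{N,j}$ is log--convex in $j$, strictly so at $j=N-b$. By the Cauchy--Schwarz inequality, $\gamma_{N,j}>0$ for $0\le j\le N$.

\begin{lm}\label{block}
Let $C$ be any linear code, with $N$ disjoint blocks of coordinates that need not cover all coordinates. Let $\|c\|$ be the number of nonzero entries of $c$ within the blocks. Let $k_j$ be the average of $\dim C^X$ over all choices of $j$ blocks, where $X$ is their union. Then
\begin{equation}
 \log\sum_{c\in C}y^{\|c\|}\le\sum_{j=0}^N\gamma_{N,j}k_j. \label{blk}
\end{equation}
If equality holds, then for every block $P$:
\begin{enumerate}
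\item[(i)] for every union $X$ of other blocks, possibly empty, the restriction of $C^X$ to $P$ is spanned by unit vectors;
\item[(ii)] for every $Z\subseteq P$, equality holds for $C^Z$ with the other $N-1$ blocks.
\end{enumerate}
\end{lm}

{\bf Proof.} For $N=0$ both sides equal $\dim C\cdot\log q$. Assume the inequality for $N$ blocks, and let $N+1$ blocks be given. Write $W=\sum_cy^{\|c\|}$ and single out one block $P$. For an ordering $\pi$ of the other blocks, let $C_{\pi,j}$ be the subcode vanishing on the first $j$ of them.

Let $Z$ contain each element of $P$ independently with probability $1-y$. A word with $t$ nonzero entries in $P$ lies in $C^Z$ with probability $y^t$. The induction hypothesis for the codes $C^Z$, followed by H\"older's inequality, gives
\[ \log W\le\log\Ex_Z\exp\Bigl(\Ex_\pi\sum_{j=0}^N\gamma_{N,j}\dim C_{\pi,j}^Z\Bigr)
 \le\Ex_\pi\log\Ex_Z\exp\Bigl(\sum_{j=0}^N\gamma_{N,j}\dim C_{\pi,j}^Z\Bigr), \]
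where $\pi$ is uniformly distributed.

Fix $\pi$. The codes $C_{\pi,j}$ are nested, so their restrictions to $P$ have nested information sets $I_0\supseteq\cdots\supseteq I_N$. Put $I_{N+1}=\emptyset$. The coordinates in $I_j$ are independent on $C_{\pi,j}$, so
\begin{equation}
 \dim C_{\pi,j}^Z\le\dim C_{\pi,j}-|Z\cap I_j|. \label{info}
\end{equation}
After we substitute (\ref{info}), the expectation over $Z$ factors over the coordinates. Put $u_j=\log(M_{N+1,j}/M_{N,j})$. Since $\gamma_{N,0}+\cdots+\gamma_{N,j}=\log(M_{N,j+1}/M_{N,j})$, each element of $I_j\setminus I_{j+1}$ contributes the factor
\[ y+(1-y)M_{N,j}/M_{N,j+1}=e^{u_{j+1}}, \]
by (\ref{rec}). As $u_0=0$, we obtain
\[ \log W\le\Ex_\pi\sum_{j=0}^N\bigl(\gamma_{N,j}\dim C_{\pi,j}+(u_{j+1}-u_j)|I_j|\bigr). \]

Now average over the choice of $P$. Since $|I_j|=\dim C_{\pi,j}-\dim C_{\pi,j}^P$, this gives
\[ \log W\le\sum_{j=0}^N\bigl(\gamma_{N,j}k_j+(u_{j+1}-u_j)(k_j-k_{j+1})\bigr). \]
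We have $u_{-1}=u_0$, $u_{N+2}=u_{N+1}$ and $\gamma_{N,N+1}=0$. So for each $0\le j\le N+1$, the coefficient of $k_j$ is $\gamma_{N,j}+u_{j+1}-2u_j+u_{j-1}=\gamma_{N+1,j}$. This completes the induction.

If equality holds, it holds at every step, for all $P$, $\pi$ and $Z$. The first step gives (ii). Equality in (\ref{info}) for $Z=P\setminus I_j$ says that $C_{\pi,j}$ vanishes on $P\setminus I_j$, which gives (i). \qed

\begin{theo}\label{tall}
Let $C$ be a self--dual code of dimension $k$ over any finite field, and let $\delta=\delta(C)$. Then
\[ W_C(y)\le W_2(y)^\delta\,W_4(y)^{(k-\delta)/2},\qquad0\le y\le1. \]
\end{theo}

{\bf Proof.} Take $s$ and $R_0,\ldots,R_3$ from Lemma \ref{part}. Since $R_0\cup R_2$ is an information set, there is a set $S\subseteq R_0$ of size $\delta$ such that $S\cup R_2\cup R_3$ is an information set. Put $S'=R_0\setminus S$. Then $|S'|=s$, and the complementary set $S'\cup R_1$ is an information set too.

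For $U\subseteq R_0$ let $F=C^{R_0\setminus U}$. These information sets give
\[ \dim F=s+|U|,\qquad\dim F^{R_2}=\dim F^{R_3}=|U|,\qquad\dim F^{R_1}\le|U\cap S'|, \]
\[ \dim F^{R_2\cup R_3}\le|U\cap S|,\qquad F^{R_1\cup R_2}=F^{R_1\cup R_3}=0. \]
Apply Lemma \ref{block} to $F$ with the blocks $R_1,R_2,R_3$. The right side of (\ref{blk}) is at most
\[ \gamma_{3,0}s+(\gamma_{3,0}+\gamma_{3,1})|U\cap S'|+(\gamma_{3,0}+\tfrac23\gamma_{3,1}+\tfrac13\gamma_{3,2})|U\cap S|. \]
The three coefficients are the logarithms of $M_{3,1}$, of $M_{3,2}/M_{3,1}$, and of $M_{3,3}^{1/3}=1+(q-1)y$. Let $U$ contain each element of $R_0$ independently with probability $y$. Exponentiating and averaging over $U$, we get
\[ W_C(y)\le\bigl((1-y)M_{3,1}+yM_{3,2}\bigr)^s\bigl(1-y+y(1+(q-1)y)\bigr)^\delta. \]
By (\ref{rec}), the right side is $W_4(y)^sW_2(y)^\delta$. \qed

\begin{theo}\label{tmain}
Let $q\equiv3\pmod4$, and let $C$ be a weakly self--dual $[n,k]$ code over $\F_q$. Then
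\[ W_C(y)\le\bigl(1+4(q-1)y^3+(q-1)(q-3)y^4\bigr)^{k/2},\qquad0\le y\le1. \]
For any given $0<y<1$, equality holds if and only if $C$ is a direct sum of $[4,2,3]$ codes, apart from zero coordinates. For $q=3$, the bound (\ref{tern}) holds.
\end{theo}

{\bf Proof.} Add zero coordinates to make the length divisible by $4$, and extend $C$ to a self--dual code. Let $R_0,\ldots,R_3$ be the blocks given for that code by Theorem \ref{four}. No nonzero word of $C$ vanishes on two blocks. So in Lemma \ref{block} we have $k_2=k_3=k_4=0$. For the same reason $\dim C^{R_a}+\dim C^{R_b}\le k$ for $a\ne b$, and hence $k_1\le k/2$. Therefore
\[ \log W_C(y)\le k\gamma_{4,0}+\tfrac k2\gamma_{4,1}=\tfrac k2\log M_{4,2}=\tfrac k2\log W_4(y). \]

A direct sum of $[4,2,3]$ codes attains this bound. Conversely, suppose that equality holds. Then $k_1=k/2$, which forces $\dim C^{R_a}=k/2$ for every $a$. The restriction of $C$ to each block thus has dimension $k/2$, and by Lemma \ref{block}(i) it is spanned by unit vectors. After we delete the zero coordinates, each block has size $k/2$, and any two blocks form an information set of $C$.

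Fix $i\in R_0$ and let $F=C^{R_0\setminus\{i\}}$. By Lemma \ref{block}(ii), equality holds for $F$ with the blocks $R_1,R_2,R_3$. The code $F^{R_3}$ is spanned by one word $c$, which is nonzero on each of $R_0,R_1,R_2$. By Lemma \ref{block}(i) for $F$, it has exactly one nonzero entry in each of them. Likewise $F^{R_2}$ is spanned by a word $c'$ with one nonzero entry in each of $R_0,R_1,R_3$. Both words are nonzero at $i$ and they are orthogonal, so they use the same coordinate of $R_1$. They therefore span a self--dual $[4,2,3]$ code, which is a direct summand of $C$ because $C\subseteq C^\perp$. This summand is indecomposable and meets $R_0$ only in $i$. The $k/2$ summands obtained in this way have disjoint supports, so they make up all of $C$.

Finally, let $q=3$ and put $z=8y^3$. Since $k\le n/2$,
\[ A_w\le y^{-w}W_C(y)\le2^wz^{-w/3}(1+z)^{n/4},\qquad0<z\le8. \]
For $0<w\le2n/3$ we may take $z=4w/(3n-4w)$, and this gives (\ref{tern}). \qed

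\end{document}
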